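\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\softO}{\widetilde O}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Bid Precision and Equilibrium Existence in Colonel Blotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous Colonel Blotto game, two players spread divisible budgets over $n$ battlefields with common values, and each battlefield goes to the higher bid.
We ask how many bits the bids of an $\varepsilon$-Nash equilibrium must have.
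We give a fixed game with three battlefields and equally shared ties in which, as $\varepsilon\to0$, every such equilibrium uses a bid of $\Omega(1/\varepsilon)$ bits with constant probability.
A game with four battlefields has the same property when the stronger player wins ties, and neither game has an exact equilibrium.
Consequently, no sampler that writes out its bids as fractions runs in time polynomial in the input length and $\log(1/\varepsilon)$.
In the other direction, for unequal integer budgets, a uniform grid of mesh $(n/\varepsilon)^{-O(1/\varepsilon)}$ supports an $\varepsilon$-Nash equilibrium.
An inverse-polynomial mesh suffices when the budget ratio keeps an inverse-polynomial distance from all fractions with denominator $O(1/\varepsilon)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Colonel Blotto game goes back to Borel~\cite{Bor21}.
Two players simultaneously split their budgets among several battlefields, and each collects the values of the battlefields on which it bids more than the other.
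We consider the classical version, in which bids are real numbers and a battlefield is worth the same to both players.
Two conventions for ties are standard: the value is shared equally, or it goes to the player with the larger budget.

Bichler and Ghosh~\cite{BG26a} recently gave a fully polynomial-time approximation scheme for this game with equally shared ties.
Its bids can be remarkably long.
Beyond the input length, they have up to $\softO(n_*/\varepsilon)$ bits, where $n_*=\min\{n,1/\varepsilon\}$, so their denominators may be exponential in $1/\varepsilon$.
This bound comes from Cramer's rule, and one might expect it to be an artifact of the analysis.
For sufficiently balanced games, the same paper needs only $O(\log(1/\varepsilon))$ additional bits.
It also shows that \emph{some} equilibria of a discretized game perform badly in the continuous game, but this leaves room for well-chosen strategies on a coarse grid.

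We ask whether the game itself forces long bids.
It does, already with budgets $5$ and $3$ and battlefield values $30$, $10$ and $3$.

\subsection{Our results}
\label{sec:intro:results}

In an $\varepsilon$-Nash equilibrium, no deviation gains more than an $\varepsilon$ fraction of the total value.
Deviations may use arbitrary real bids, even when the strategies lie on a grid.

\paragraph{Bids may need $\Omega(1/\varepsilon)$ bits.}
Consider the game just mentioned, with equally shared ties.
For small $\varepsilon$, in every $\varepsilon$-Nash equilibrium the stronger player has a constant probability of placing a bid that falls short of an integer by a positive amount $2^{-\Omega(1/\varepsilon)}$ (Theorem~\ref{thm:lower}).
As a fraction, such a bid has $\Omega(1/\varepsilon)$ bits, and $O(1/\varepsilon)$ bits suffice in this game.
It follows that \emph{every} pair of strategies on the grid of mesh $1/N$ has regret $\Omega(1/\log N)$.

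Bichler and Ghosh~\cite[Section~6]{BG26a} ask for an algorithm whose running time is polynomial in the input length and $\log(1/\varepsilon)$.
If this time includes writing one sampled allocation as a vector of fractions, as their finite-bit samplers do, then no such algorithm exists (Corollary~\ref{cor:lower}).
The conclusion needs no complexity assumption.
It does not apply to the real-RAM model or to compressed representations of bids.

\paragraph{Awarding ties to the stronger player does not ensure an equilibrium.}
Take budgets $7$ and $4$ and values $570$, $570$, $57$ and $2$, and let the stronger player win all ties.
The same lower bound now holds for the weaker player.
Letting $\varepsilon\to0$ shows that neither of our two games has a Nash equilibrium in mixed strategies (Theorem~\ref{thm:lower}).
We know of no earlier example of nonexistence in the classical game under this second convention.

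\paragraph{Uniform grids that suffice.}
Our upper bounds are existence results, valid for all values and both tie conventions.
For unequal integer budgets, the grid of mesh $1/N$ supports an $\varepsilon$-Nash equilibrium for every $N$ above a threshold $(n/\varepsilon)^{O(1/\varepsilon)}$ (Theorem~\ref{thm:integer}).
Thus $O(\varepsilon^{-1}\log(n/\varepsilon))$ bits after the binary point are enough.
This replaces the factor $n_*$ in the bid length of~\cite{BG26a} by a logarithm, and it matches the lower bound up to that logarithm.
For a fixed rational game, \cite[Lemma~5.5]{BG26a} already gives $O(1/\varepsilon)$ bits without prescribing a uniform grid; our lower bound shows that this order is optimal.

Long bids are needed only near simple budget ratios.
With budgets $1$ and $b<1$, it suffices to take $N=O(n^2/(\varepsilon^3\Delta))$, where $\Delta>0$ is the least distance from $kb$ to an integer over $1\le k\le\ce{12/\varepsilon}$ (Theorem~\ref{thm:generic}).
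In particular, a grid of polynomial size works for almost every $b$.

\subsection{Further related work}
\label{sec:intro:related}

Exact equilibria are known for two battlefields~\cite{GW50,MM15}, for equal values~\cite{Rob06}, and whenever the equilibrium marginals of the General Lotto relaxation can be coupled within the budgets~\cite{KR21,PRL24}.
Roberson~\cite{Rob06} awards ties to the stronger player, which spares that player from having to bid just above the other's budget.
Nonexistence under equal sharing is therefore not unexpected, and the point of our first example is the precision it requires.
Our second example shows that changing the convention does not remove either difficulty.

Sion and Wolfe~\cite{SW57} give a Blotto game without a value, in which one player has a head start on one battlefield.
Our games have no head starts, and they do have values.
Bichler and Ghosh~\cite{BG26a} show that the hypotheses of standard existence theorems can fail in Blotto games, using an example that nevertheless has an equilibrium.
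Existence can be recovered by making the sharing rule part of the solution~\cite{SZ90} or by allowing finitely additive strategies~\cite{KPS26}.

Lower bounds on precision are known for the \emph{probabilities} of good strategies in concurrent reachability games and matrix games~\cite{HKM09,HIPT12}.
Ours concerns the actions themselves.
Discrete Blotto games with two players and common values are solvable in time polynomial in the input length and the budgets~\cite{ADH19}.
PPAD-hardness is known with player-specific payoffs or more players~\cite{PK26,BG26b}.

\section{Model and preliminaries}
\label{sec:prelim}

There are $n\ge2$ battlefields with values $v_1,\ldots,v_n>0$ and total value $v_\Sigma$.
Players $A$ and $B$ have budgets $a>b>0$.
An allocation for budget $c$ is a vector $x\in\R_{\ge0}^n$ with $|x|=\sum_jx_j\le c$, and a strategy is a Borel probability distribution on allocations.
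Either all ties are shared equally, or all ties are won by $A$; this includes ties at zero.
A player's regret is the supremum gain from a unilateral deviation.
An $\varepsilon$-Nash equilibrium is a pair of strategies with both regrets at most $\varepsilon v_\Sigma$.

As in~\cite{BG26a}, we usually fix one side, \emph{the player}, with budget $c$, and call the other side \emph{the opponent}, with budget $c'$.
Let $h(s,t)$ be the opponent's share of a battlefield on which it bids $s$ and the player bids $t$.
Write
\[
 u(y,x)=\sum_jv_jh(y_j,x_j),
 \qquad
 U(\mu;c')=\sup_{y\ge0,\ |y|\le c'}u(y,\mu),
\]
where $u$ is extended to strategies by taking expectations.
Raising a bid never hurts the bidder, so the supremum may be restricted to $|y|=c'$.
The two regrets of a pair $(\mu_A,\mu_B)$ sum to
\begin{equation}
 U(\mu_A;b)+U(\mu_B;a)-v_\Sigma .
 \label{eq:gap}
\end{equation}

Section~\ref{sec:upper} uses the minimax equality
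\begin{equation}
 \inf_{\mu_A}U(\mu_A;b)+\inf_{\mu_B}U(\mu_B;a)=v_\Sigma .
 \label{eq:minimax}
\end{equation}
For equally shared ties, this is~\cite[Lemma~5.3]{BG26a}.
When $A$ wins ties, its payoff is bounded and upper semicontinuous on a product of compact metric spaces, and such games have a value~\cite{Gli50}.
The lower bounds do not use~\eqref{eq:minimax}.

We write $\|s\|$ for the distance from a real number $s$ to the nearest integer.
Floors of vectors are taken coordinatewise, and logarithms are to base two.
Integer vectors are always nonnegative, and we abbreviate $(3,0,1)$ to $301$ in the examples.

\section{Technical overview}
\label{sec:overview}

\subsection{Why a player must use many scales}

Suppose that both sides stay close to integer allocations.
A side can then give up a small amount $t$ on one battlefield and use it to win near-ties on others.
A larger $t$ is better on the battlefields that receive the money and worse on the one that supplies it.
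We chose the values in our examples so that these effects balance.
The opponent gains nothing from perturbations that are much larger or much smaller than the player's.
If the player picks one of $K$ well-separated scales at random, the opponent comes close to that scale with probability $O(1/K)$.
This identifies the value of the game.

The main task is to show that nothing cheaper works.
We let the opponent perturb an optimal integer strategy by amounts whose logarithms are uniform over a range of length $L$.
Its gain against a fixed allocation is $1/L$ times a signed sum of logarithms of distances to integers.
If the player gives up $t$ on one battlefield, the terms in $\log t$ cancel or favor the opponent.
What remains is a constant that measures the cost of dividing $t$ among several battlefields.
In our examples this cost is larger for the player than for the opponent.
The opponent therefore gains $\Omega(1/L)$ unless the player often uses perturbations of size $2^{-\Omega(L)}$.
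The inequality of arithmetic and geometric means reduces the verification, for all real allocations, to finitely many numerical comparisons.

\subsection{Rounding to a grid}

Rounding a strategy down to a grid has the same effect as giving the opponent a little more budget, and this can change payoffs by a constant.
We therefore modify the strategy first.
The player moves each allocation a small fraction of the way \emph{toward} a random integer rounding of it.
A deviation against the new strategy can be imitated against the old one by moving \emph{away} from a random rounding of that deviation.

If the budgets are close to integers on the appropriate sides, this step creates spare budget that pays for the grid.
A change of units arranges this unless the budget ratio is close to a simple fraction.
For integer budgets there is nothing to spare, but the step smooths all bids that are not near integers.
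The remaining bids are placed at a random scale, as in the examples.

\section{Games that require exponentially precise bids}
\label{sec:lower}

We study the following two games.
The last column names the side that needs precise bids.
\[
\begin{array}{c|c|c|c|c}
 &\text{budgets }(a,b)&\text{values}&\text{ties}&\text{the player}\\\hline
 \mathcal G_1&(5,3)&(30,10,3)&\text{shared equally}&A\\
 \mathcal G_2&(7,4)&(570,570,57,2)&\text{won by }A&B
\end{array}
\]
For $\delta>0$, let $D(\delta)$ be the set of allocations that have a bid in an open interval $(k-\delta,k)$ with $k\in\Z$.

\begin{theorem}
\label{thm:lower}
There is a constant $\gamma>0$ such that each of $\mathcal G_1$ and $\mathcal G_2$ has the following properties.
\begin{enumerate}
 \item For $0<\varepsilon\le\gamma$, the player's strategy in every $\varepsilon$-Nash equilibrium assigns probability at least $\gamma$ to $D(2^{-\gamma/\varepsilon})$.
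 \item The game has no Nash equilibrium.
 \item For $0<\varepsilon<1$, it has an $\varepsilon$-Nash equilibrium whose bids are rationals with $O(1/\varepsilon)$ bits.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:lower}
In each of $\mathcal G_1$ and $\mathcal G_2$, an $\varepsilon$-Nash equilibrium with all bids in $\frac1N\Z$, for an integer $N\ge2$, has $\varepsilon\ge\gamma/\log N$.
Any sampler for the player's strategy in an $\varepsilon$-Nash equilibrium that writes numerators and denominators in binary takes expected time $\Omega(1/\varepsilon)$ per allocation.
\end{corollary}

\begin{proof}
A rational in $(k-\delta,k)$ has denominator greater than $1/\delta$.
Both claims now follow from the first part of the theorem; the first claim is trivial if $\varepsilon>\gamma$.
\end{proof}

Normalizing $A$'s budget to one divides all bids by an integer, which cannot reduce their denominators.
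The bound on sampling time therefore also holds in the normalization of~\cite{BG26a}.

Sections~\ref{sec:scales} and~\ref{sec:criterion} prove two lemmas for arbitrary integer budgets $c$ and $c'$.
Sections~\ref{sec:three} and~\ref{sec:four} verify their hypotheses in the two games.

\subsection{A strategy that randomizes over scales}
\label{sec:scales}

The first lemma turns finitely many inequalities into a guarantee against all real deviations.

\begin{lemma}
\label{lem:scales}
Let $(Z,Z')$ be a random pair of integer vectors such that $|Z|=c-1$ and $Z'$ is obtained by adding one to a single coordinate of $Z$.
Suppose that, for integer vectors $y$,
\begin{align}
 \sum_jv_j\Prob(Z_j<y_j)&\le V\quad\text{whenever }|y|=c',\label{eq:small}\\
 \sum_jv_j\Prob(Z'_j\le y_j)&\le V\quad\text{whenever }|y|=c'-1.\label{eq:large}
\end{align}
Then for every integer $K\ge1$ the player has a strategy $\mu_K$ with bids in $n^{-K-1}\Z$ and $U(\mu_K;c')\le V+nv_\Sigma/K$.
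\end{lemma}

\begin{proof}
Independently of $(Z,Z')$, draw $t$ uniformly from $\{n^{-2},\ldots,n^{-K-1}\}$.
Bid $X_i=Z'_i-(n-1)t$ on the coordinate where $Z$ and $Z'$ differ, and $X_j=Z_j+t$ elsewhere.
Then $|X|=c$, and every coordinate satisfies
\[
 X_j\ge Z_j+t
 \qquad\text{and}\qquad
 X_j\ge Z'_j-(n-1)t.
\]

Fix a deviation $y$ with $|y|=c'$.
The $K$ intervals $[t,(n-1)t]$ are disjoint, so at most $n$ of them contain one of the numbers $\|y_j\|$.
It suffices to show that the payoff is at most $V$ conditional on any other value of $t$.

Call $j$ \emph{near} if $\|y_j\|<t$; otherwise $\|y_j\|>(n-1)t$.
Let $\hat y_j$ be the integer nearest to $y_j$ if $j$ is near, and $\fl{y_j}$ otherwise.
The opponent receives part of battlefield $j$ only if $y_j\ge X_j$.
This implies $\hat y_j>Z_j$ if $j$ is near, and it implies $\hat y_j\ge Z'_j$ in both cases.
If all coordinates are near, then $|\hat y|=c'$ because $nt<1$, and~\eqref{eq:small} applies.
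Otherwise one coordinate was lowered by more than $(n-1)t$, and each of the others was raised by less than $t$.
Hence $|\hat y|\le c'-1$, and~\eqref{eq:large} applies by monotonicity.
\end{proof}

\subsection{A finite criterion for exponential precision}
\label{sec:criterion}

For a distribution $Q$ on the opponent's integer allocations and an integer vector $z$, let
\[
 S_Q(z)=\sum_jv_j\Prob_{Y\sim Q}(Y_j>z_j).
\]
Against any allocation $x$, the strict wins of $Q$ are worth exactly $S_Q(\fl x)$.
We call $Q$ a \emph{base strategy for $V$} if every integer vector $z$ satisfies
\[
 S_Q(z)>V\ \text{ if }|z|<c-1,\qquad
 S_Q(z)\ge V\ \text{ if }|z|=c-1,\qquad
 u(Q,z)>V\ \text{ if }|z|=c.
\]
A base strategy earns at least $V$ against every allocation $x$, because $|\fl x|=c$ forces $x=\fl x$.
Call $z$ \emph{tight} if $|z|=c-1$ and $S_Q(z)=V$.

\paragraph{Moves.}
A \emph{move} $(y,d,w)$ consists of an allocation $y$ in the support of $Q$, a direction $d\in[-\frac12,\frac12]^n$ with $\sum_jd_j=0$ and $y+d\ge0$, and a weight $w>0$.
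Fix a finite list of moves, a battlefield $j$, and an integer $k\ge0$.
A move is a \emph{raise at $(j,k)$} if $y_j=k$ and $d_j>0$.
It is a \emph{cut at $(j,k)$} if $y_j=k+1$ and $d_j<0$.
These are the moves that send the bid into the interval $(k,k+1)$.
We record five numbers for each pair $(j,k)$:
\begin{itemize}
 \item $w^+$ and $w^-$ are the total weights of the raises and of the cuts, each multiplied by $v_j$;
 \item $g$ is the geometric mean of $d_j$ over the raises, weighted by their weights;
 \item $m$ and $\ell$ are the largest values of $|d_j|$ over the raises and over the cuts, respectively.
\end{itemize}
Empty maxima are zero.
Once a tight vector $z$ is fixed, a subscript $j$ refers to the pair $(j,z_j)$.

A tight vector $z$ is \emph{covered} if, for each $i$ with $w_i^->0$, there are numbers $\omega_j\in[0,w_j^+]$, $j\ne i$, that sum to $w_i^-$ and satisfy
\begin{equation}
 G_i:=w_i^-\prod_{j\ne i,\ \omega_j>0}\left(\frac{g_j}{\omega_j}\right)^{\omega_j/w_i^-}\ \ge\ \ell_i .
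 \label{eq:cover}
\end{equation}
It is \emph{strictly covered} if all these inequalities can be made strict and, in addition, $\sum_jm_j>1$.
Condition~\eqref{eq:cover} is unchanged when all weights, or all lengths, are multiplied by a common factor.

\begin{lemma}
\label{lem:criterion}
Let $Q$ be a base strategy for $V>0$, and suppose that a nonempty list of moves covers every tight vector.
Suppose also that some distribution $Q'$ on the opponent's integer allocations has $S_{Q'}(z)>V$ for every tight $z$ that is not strictly covered.
Then there is $\gamma>0$ such that, for $0<\delta\le\gamma$, every strategy $\mu$ with $U(\mu;c')\le V+\delta$ satisfies $\mu(D(2^{-\gamma/\delta}))\ge\gamma$.
\end{lemma}

\begin{proof}
Let $L\ge1$ be a parameter.
No constant below depends on $L$ or on the player's allocation.

\paragraph{Perturbing the base strategy.}
Fix a small constant $\kappa>0$.
For each move $(y,d,w)$, remove probability $\kappa w$ from $y$ and assign it to $y+2^{-\xi}d$, where $\xi$ is uniform on $[0,L]$.
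Call the resulting strategy $Q_L$.
The definition of a base strategy involves finitely many inequalities.
We can therefore choose $\kappa$ so that $Q_L$ is a probability distribution and $u(Q_L,x)$ exceeds $V$ by a positive constant whenever $\fl x$ is not tight.

Now suppose that $z=\fl x$ is tight, and put $s=x-z$, so that $\sum_js_j\le1$.
A raise at $(j,z_j)$ creates a strict win exactly when $2^{-\xi}d_j>s_j$.
A cut at $(j,z_j)$ destroys one exactly when $2^{-\xi}|d_j|\ge1-s_j$.
No other move affects whether battlefield $j$ is won strictly.
Write $[r]_L=\min\{L,\max\{0,\log r\}\}$, with $[\infty]_L=L$.
Then
\begin{equation}
 u(Q_L,x)\ge V+\frac\kappa L\,\Gamma,
 \qquad
 \Gamma=\sum_jv_j\Biggl(\,\sum_{\text{raises at }(j,z_j)}w\Bigl[\frac{d_j}{s_j}\Bigr]_L-\sum_{\text{cuts at }(j,z_j)}w\Bigl[\frac{|d_j|}{1-s_j}\Bigr]_L\Biggr).
 \label{eq:gain}
\end{equation}
The cuts on battlefield $i$ contribute only if $1-s_i<\ell_i$, in which case we call $i$ \emph{active}.
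This requires $s_i>1/2$, so at most one battlefield is active.
If $i$ is active, put $t=1-s_i$ and note that $\sum_{j\ne i}s_j\le t$.

\paragraph{A bound for all allocations.}
If no battlefield is active, then $\Gamma\ge0$.
If $i$ is active, each raise on a battlefield $j\ne i$ has $[d_j/s_j]_L\ge[1/t]_L-\log(1/d_j)$, and each cut on $i$ has $[|d_i|/t]_L\le[1/t]_L$.
Since $z$ is covered, $\sum_{j\ne i}w_j^+\ge w_i^-$.
Hence $\Gamma$ is bounded below by a constant.

\paragraph{A bound for allocations of limited precision.}
Let $w_0$ be the minimum of $v_jw$ over all battlefields and moves, let $w_1$ be the maximum of $w^-$ over all pairs, and put $\theta=w_0/(2w_1)$.
Assume that $x\notin D_L:=D(2^{-\theta L})$.
Then the cuts in~\eqref{eq:gain} subtract at most $w_1\theta L=w_0L/2$.
If some raise has $[d_j/s_j]_L=L$, it follows that $\Gamma\ge w_0/2$.

Suppose instead that no raise reaches the cap $L$.
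By convexity, the raises on battlefield $j$ contribute at least $w_j^+\max\{0,\log(g_j/s_j)\}$.
If $i$ is active, take the numbers $\omega_j$ from~\eqref{eq:cover}, omit those that vanish, and set $\lambda_j=\omega_j/w_i^-$.
The weighted inequality of arithmetic and geometric means gives $t\ge\prod_j(s_j/\lambda_j)^{\lambda_j}$.
Since $G_i=\prod_j(g_j/\lambda_j)^{\lambda_j}$, we obtain
\[
 \Gamma\ge\sum_j\omega_j\log\frac{g_j}{s_j}-w_i^-\log\frac{\ell_i}t
 \ge w_i^-\log\frac{G_i}t-w_i^-\log\frac{\ell_i}t
 =w_i^-\log\frac{G_i}{\ell_i}.
\]
If no battlefield is active and $\sum_jm_j>1$, some $j$ has $m_j>0$ and $s_j\le m_j/\sum_km_k$.
The longest raise there gives $\Gamma\ge w_0\log\sum_km_k>0$.
Thus $\Gamma\ge0$ for all $x\notin D_L$ with tight floor, and $\Gamma$ is at least a positive constant if that floor is strictly covered.

\paragraph{Combining the bounds.}
We have found constants $\gamma_1,C_1>0$ with the following properties.
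The strategy $Q_L$ earns at least $V-C_1/L$ against every allocation and at least $V$ outside $D_L$.
Outside $D_L$ it earns at least $V+\gamma_1/L$, unless $\fl x$ is tight and not strictly covered.
In that case $Q'$ earns more than $V$ by a positive constant.

Play $Q'$ with probability $\beta/L$ and $Q_L$ otherwise, where $\beta=\min\{1/2,\gamma_1/(4V)\}$.
For some constants $\gamma_2,C_2>0$, this mixture earns at least $V+\gamma_2/L$ outside $D_L$ and at least $V-C_2/L$ on $D_L$.
If $U(\mu;c')\le V+\delta$, averaging over $\mu$ gives
\[
 \delta L\ge\gamma_2-(\gamma_2+C_2)\,\mu(D_L).
\]
For $\delta\le\gamma_2/2$, the choice $L=\gamma_2/(2\delta)$ yields $\mu(D_L)\ge\gamma_2/(2\gamma_2+2C_2)$, which proves the lemma.
\end{proof}

\subsection{Three battlefields with equally shared ties}
\label{sec:three}

In $\mathcal G_1$ we have $c=5$ and $c'=3$.
We verify the hypotheses of both lemmas with $V=690/80$.

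\paragraph{The player's distribution.}
Let $(Z,Z')$ have the distribution
\[
\begin{array}{c|cccccccc}
 Z&301&310&310&220&220&130&130&031\\
 Z'&311&311&320&320&230&230&131&131\\\hline
 80\cdot\text{probability}&36&9&12&3&9&6&1&4
\end{array}
\]
Its marginals give
\[
\begin{array}{c|cccc|ccc}
 &\multicolumn{4}{c|}{80v_j\Prob(Z_j<k)}&\multicolumn{3}{c}{80v_j\Prob(Z'_j\le k)}\\
 k&0&1&2&3&0&1&2\\\hline
 j=1&0&120&330&690&0&150&600\\
 j=2&0&360&570&690&0&450&600\\
 j=3&0&120&240&240&90&240&240
\end{array}
\]
In the left block, the vectors $300,210,120,030,021$ have total $690$, and the other five vectors with sum three have total at most $600$.
In the right block, $200,110,020,011$ have total $690$, while $101$ and $002$ have totals $390$ and $240$.
This proves~\eqref{eq:small} and~\eqref{eq:large}.

\paragraph{The base strategy.}
Let $Q$ choose $300,210,120,030,021$ with probabilities $(11,9,3,27,30)/80$.
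The following quantities vanish for $k\ge4$:
\[
\begin{array}{c|cccc|cccc}
 &\multicolumn{4}{c|}{80v_j\Prob(Y_j>k)}&\multicolumn{4}{c}{80v_j\E\,h(Y_j,k)}\\
 k&0&1&2&3&0&1&2&3\\\hline
 j=1&690&600&330&0&1545&645&465&165\\
 j=2&690&600&270&0&745&645&435&135\\
 j=3&90&0&0&0&165&45&0&0
\end{array}
\]
For $|z|\le4$, use the left block.
If $\max\{z_1,z_2\}\ge3$, the total is $690$ for $301,310,130,031$ and $780$ otherwise.
If $\max\{z_1,z_2\}\le2$, it is $690$ for $220$ and at least $870$ otherwise.
For $|z|=5$, use the right block.
The total is at least $745$, $780$ or $765$ according as $\min\{z_1,z_2\}$ is $0$, $1$ or $2$.
Hence $Q$ is a base strategy, and its tight vectors are $301,310,220,130,031$.

\paragraph{The moves.}
We use eight moves:
\[
\begin{array}{c|c|c@{\qquad\qquad}c|c|c}
 y&20d&w&y&20d&w\\\hline
 300&(-10,0,10)&33&120&(-7,6,1)&4\\
 210&(5,-7,2)&12&030&(0,-10,10)&81\\
 210&(-7,4,3)&15&021&(0,4,-4)&50\\
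 120&(4,-7,3)&5&021&(0,-7,7)&40
\end{array}
\]
With lengths measured in units of $1/20$, they give
\[
\begin{array}{c|ccc|ccc|cc}
 (j,k)&(1,0)&(1,1)&(1,2)&(2,0)&(2,1)&(2,2)&(3,0)&(3,1)\\\hline
 w^+&0&150&360&0&150&540&450&120\\
 g&-&4&5&-&4&\ge4&\ge7&7\\
 m&0&4&5&0&4&6&10&7\\
 w^-&120&450&990&120&450&810&150&0\\
 \ell&7&7&10&7&7&10&4&0
\end{array}
\]
There are no other raises or cuts.
The bound on $g$ at $(3,0)$ holds because $g^{150}=10^{114}\,2^{12}\,3^{20}>10^{127}>7^{150}$.

For $301$ and $031$, the only cut has $(w^-,\ell)=(120,7)$, and the raise at $(3,1)$ satisfies~\eqref{eq:cover} with equality.
For $310$ and $130$, the cuts with $(w^-,\ell)=(450,7)$ are covered by the raises at $(3,0)$.
The cut at $(3,0)$ is covered by the raise at $(2,1)$ or at $(1,1)$, respectively.
For $220$, we use the following choices:
\[
\begin{array}{c|c|l|c}
 i&(\omega_1,\omega_2,\omega_3)&\text{lower bound on }G_i&\ell_i\\\hline
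 1&(-,540,450)&(22/3)^{6/11}(77/5)^{5/11}>10.2&10\\
 2&(360,-,450)&(45/4)^{4/9}(63/5)^{5/9}>11.9&10\\
 3&(150,0,-)&5&4
\end{array}
\]
Since $5+6+10>20$, the vector $220$ is strictly covered.

Finally, let $Q'$ choose $210$ with probability $3/10$ and $021$ with probability $7/10$.
At $301,310,130,031$, the function $S_{Q'}$ equals $10$, $9.1$, $11.1$ and $9$.
All four numbers exceed $V=8.625$.

\subsection{Four battlefields with ties won by the stronger player}
\label{sec:four}

In $\mathcal G_2$ we have $c=4$, $c'=7$ and $v_\Sigma=1199$.
We take $V=v_\Sigma-2066/7$ and tabulate seven times the payoff of $B$, which keeps the numbers small.
Each distribution below is symmetrized by exchanging the first two battlefields with probability $1/2$.
It therefore suffices to check vectors whose first coordinate is at least their second.

\paragraph{The player's distribution.}
Before symmetrization, let
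\[
\begin{array}{c|cccccc}
 Z&3000&3000&3000&2100&2010&2010\\
 Z'&4000&3100&3010&2200&3010&2020\\\hline
 1995\cdot\text{probability}&934&14&705&57&215&70
\end{array}
\]
The following quantities vanish for $k\ge4$:
\[
\begin{array}{c|cccc|cccc}
 &\multicolumn{4}{c|}{7v_j\Prob(Z_j\ge k)}&\multicolumn{4}{c}{7v_j\Prob(Z'_j>k)}\\
 k&0&1&2&3&0&1&2&3\\\hline
 j=1,2&3990&2052&1995&1653&2066&2052&1868&934\\
 j=3&399&57&0&0&198&14&0&0\\
 j=4&14&0&0&0&0&0&0&0
\end{array}
\]
Conditions~\eqref{eq:small} and~\eqref{eq:large} require a total of at least $2066$, in the left block when $|y|=7$ and in the right block when $|y|=6$.

In the left block, $y_1\le3$ gives at least $2\cdot1653$.
If $y_1\ge4$, then $y_2+y_3+y_4\le3$, and the cases $y_2=3,2,1,0$ give at least $1653+413$, $1995+71$, $2052+14$ and $3990$.
In the right block, $y_1\le3$ gives $2\cdot934+198$ for $y=3300$ and at least $934+1868$ otherwise.
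If $y_1\ge4$, the cases $y_2=2,1,0$ give at least $1868+198$, $2052+14$ and $2066$.
Each of these totals is at least $2066$.

\paragraph{The base strategy.}
Let $Q$ be the symmetrization of the distribution on $4300,4210,4120$ with probabilities $(1,5,1)/7$.
Put $T_j(k)=7v_j\Prob(Y_j\le k)$, so that $T_j(-1)=0$ and
\[
\begin{array}{c|cccc}
 k&0&1&2&3\\\hline
 T_1(k)=T_2(k)&0&285&1710&1995\\
 T_3(k)&57&342&399&399\\
 T_4(k)&14&14&14&14
\end{array}
\]
For $|z|\le3$, we have $7(v_\Sigma-S_Q(z))=\sum_jT_j(z_j)$.
This is $2066$ for $3000,2100,2010$, is $1781$ for $2001$ and $2000$, and is at most $983$ if $z_1\le1$.
For $|z|=4$, we have $7(v_\Sigma-u(Q,z))=\sum_jT_j(z_j-1)$ because $A$ wins ties.
This is $1995$ if $z_1=4$, at most $1767$ if $z_1=3$, and at most $983$ otherwise.
Hence $Q$ is a base strategy whose tight vectors are $3000,2100,2010$ and their mirror images.

\paragraph{The moves.}
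We use the following six moves together with their mirror images, which have the same weights:
\[
\begin{array}{c|c|c@{\qquad\qquad}c|c|c}
 y&68d&w&y&68d&w\\\hline
 4300&(-23,18,4,1)&1&4210&(0,-33,27,6)&8\\
 4300&(0,-34,32,2)&2&4120&(0,13,-26,13)&37\\
 4210&(0,23,-25,2)&7&4120&(0,-34,0,34)&2
\end{array}
\]
Measure lengths in units of $1/68$, and measure $w^+$ and $w^-$ in units of $114$.
Battlefield $2$ has the same entries as battlefield $1$ in the resulting table:
\[
\begin{array}{c|cccc|cc|c}
 (j,k)&(1,0)&(1,1)&(1,2)&(1,3)&(3,0)&(3,1)&(4,0)\\\hline
 w^+&0&185&35&5&3&8&2\\
 g&-&13&23&18&16&27&\ge8\\
 m&0&13&23&18&32&27&34\\
 w^-&10&40&10&5&7&37&0\\
 \ell&34&33&34&23&25&26&0
\end{array}
\]
At $(3,0)$ we used $4\cdot32^2=16^3$.
At $(4,0)$ we used $g^{57}=2^9\,6^8\,13^{37}\,34^2>2^{176}>8^{57}$.
Substitution in~\eqref{eq:cover} gives
\[
\begin{array}{c|c|c|c|c}
 z&i&(\omega_1,\ldots,\omega_4)&\text{lower bound on }G_i&\ell_i\\\hline
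 3000&1&(-,0,3,2)&23.7&23\\
 &2&(5,-,3,2)&41.3&34\\
 &3&(5,0,-,2)&25.9&25\\\hline
 2100&1&(-,5,3,2)&35.1&34\\
 &2&(35,-,3,2)&33.6&33\\
 &3&(5,0,-,2)&30.9&25\\\hline
 2010&1&(-,0,8,2)&34.9&34\\
 &2&(0,-,8,2)&34.9&34\\
 &3&(35,0,-,2)&26.8&26
\end{array}
\]
The sums $\sum_jm_j$ for the three vectors are $84$, $102$ and $84$, all greater than $68$.
Every tight vector is therefore strictly covered, and we may take $Q'=Q$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix either game, with its number $V$.
Let $\mu$ and $\nu$ be the player's and the opponent's strategies in an $\varepsilon$-Nash equilibrium.
The player could deviate to any of the strategies $\mu_K$ of Lemma~\ref{lem:scales}, so $U(\nu;c)\ge v_\Sigma-V$.
By~\eqref{eq:gap}, we get $U(\mu;c')\le V+2\varepsilon v_\Sigma$.
Lemma~\ref{lem:criterion} with $\delta=2\varepsilon v_\Sigma$ proves the first part, after decreasing $\gamma$.

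An exact equilibrium would satisfy $\mu(D(\delta))\ge\gamma$ for every $\delta>0$.
The sets $D(\delta)$ decrease to the empty set as $\delta\to0$, so this is impossible.

Finally, the base strategy $Q$ guarantees the opponent $V$.
By~\eqref{eq:gap}, the strategies $\mu_K$ and $Q$ form an $(n/K)$-Nash equilibrium.
Taking $K=\ce{n/\varepsilon}$ proves the third part.
\end{proof}

\section{Uniform grids that support approximate equilibria}
\label{sec:upper}

Both theorems of this section allow any $n\ge2$, any positive values, and either tie convention.
We normalize $v_\Sigma=1$, fix $0<\varepsilon<1$, and put $K=\ce{12/\varepsilon}$.

\begin{theorem}
\label{thm:generic}
Let the budgets be $1$ and $b\in(0,1)$, and suppose that $\Delta=\min_{1\le k\le K}\|kb\|$ is positive.
For every integer $N\ge2n^2K^3/\Delta$, there is an $\varepsilon$-Nash equilibrium with all bids in $\frac1N\Z$.
\end{theorem}

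If $b$ has reduced denominator $q>K$, then $\Delta\ge1/q$, so bids of $O(\log(nq/\varepsilon))$ bits suffice.
For almost every $b$, the Borel--Cantelli lemma gives $\Delta=\Omega(K^{-2})$, and hence $N=O(n^2/\varepsilon^5)$, with constants depending on $b$.

\begin{theorem}
\label{thm:integer}
Let the budgets be integers $a>b\ge1$.
For every integer $N\ge(8n^2K^2)^{2K}$, there is an $\varepsilon$-Nash equilibrium with all bids in $\frac1N\Z$.
\end{theorem}

In both proofs, we replace an arbitrary strategy $\mu$ of either side by a strategy on the grid, increasing $U$ by at most $5/K$.
Since $10/K<\varepsilon$, the theorems then follow from~\eqref{eq:gap} and~\eqref{eq:minimax}.
We may assume that $\mu$ always spends its whole budget.

\subsection{Moving toward a random rounding}
\label{sec:toward}

We use systematic sampling~\cite{Mad49}.
If $\pi_1,\ldots,\pi_n\in[0,1]$ have an integer sum, there is a random vector in $\{0,1\}^n$ with these means and exactly that sum.
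To obtain it, lay half-open intervals of lengths $\pi_j$ end to end and select those that meet a uniformly shifted copy of $\Z$.

Let $c,c'>0$ be real budgets, and put $\alpha=c-\fl c$ and $\alpha'=\ce{c'}-c'$.
The fractional parts of an allocation $x$ with $|x|=c$ sum to an integer plus $\alpha$.
Scale them down so that they sum to this integer, and apply systematic sampling.
This gives a random integer vector $R(x)$ with
\[
 R_j(x)\in\{\fl{x_j},\ce{x_j}\},\qquad |R(x)|=\fl c,\qquad |\E R_j(x)-x_j|\le\alpha .
\]
For $X\sim\mu$, let $\mu^{r}$ be the distribution of $(1-r)X+rR(X)$.
It spends exactly $c-r\alpha$.

\begin{lemma}
\label{lem:toward}
If $r>0$ and $\alpha'+nr<1$, then
\[
 U(\mu^{r};c')\le U(\mu;c'-r\alpha')+\alpha+\alpha'+(n+2)r .
\]
\end{lemma}

\begin{proof}
Note that $r<1/2$.
Fix a deviation $y$ with $|y|=c'$.
Its fractional parts sum to $p-\alpha'$ for an integer $p\ge0$.
Those that are at least $r$ have sum at least $p-\alpha'-nr>p-1$, so there are at least $p$ of them.
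Increase these to numbers in $[0,1]$ with sum $p$, and replace the other fractional parts by zero.
Systematic sampling gives a random integer vector $R'$ with
\[
 R'_j\in\{\fl{y_j},\ce{y_j}\},\qquad |R'|=\ce{c'},\qquad |\E R'_j-y_j|\le\alpha'+nr,
\]
which rounds $y_j$ up only if its fractional part is at least $r$.
Consequently $y^*=(y-rR')/(1-r)$ is nonnegative, and $|y^*|=c'-r\alpha'/(1-r)\le c'-r\alpha'$.

Fix an allocation $x$ and a battlefield $j$, and let $\varphi(k)=h(y_j,(1-r)x_j+rk)$.
The expected share of $y$ against the modification of $x$ is $\E\varphi(R_j(x))$.
The expected share of $y^*$ against $x$ itself is $\E\varphi(R'_j)$.
If $|x_j-y_j|>2r$, both equal $h(y_j,x_j)$, because neither modification moves a bid by more than $2r$.

Otherwise the means of $R_j(x)$ and $R'_j$ differ by at most $\alpha+\alpha'+(n+2)r$.
A variable supported on two consecutive integers with mean $s$ is distributed as $\fl{s+\xi}$, where $\xi$ is uniform on $[0,1)$.
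The total variation distance between two such variables is therefore at most the difference of their means.
Since $0\le\varphi\le1$, the two expected shares differ by at most this amount.
Summing with weights $v_j$ and averaging over $x\sim\mu$ proves the lemma.
\end{proof}

\subsection{Budget ratios away from simple fractions}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Dirichlet's approximation theorem gives $\Delta\le1/K$.
Let $k\le K$ attain $\Delta$.
The fractional parts of $kb,2kb,\ldots$ move around the circle in steps of length $\Delta$.
Hence each of the intervals $[1/K,2/K]$ and $[1-2/K,1-1/K]$ contains the fractional part of $Hb$ for some positive integer $H\le K/\Delta$.
Put $r=1/(nK)$ and $\delta=r/(2K)$.
After all budgets and bids are multiplied by such an $H$, the grid has mesh $H/N\le\delta/n$.
We work in these units, choosing $H$ separately for the two sides.

For a strategy $\mu$ of $A$, choose $H$ with $\ce{Hb}-Hb\in[1/K,2/K]$.
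Apply Lemma~\ref{lem:toward} with $c=H$ and $c'=Hb+\delta$.
Then $\alpha=0$ and $\alpha'\in[1/(2K),2/K]$, so $r\alpha'\ge\delta$ and
\[
 U(\mu^{r};Hb+\delta)\le U(\mu;Hb)+4/K .
\]
Round every bid of $\mu^{r}$ down to the grid.
A bid that ties or beats a rounded bid will beat the unrounded one after being raised by $\delta/n$.
Thus an opponent with budget $Hb$ earns at most $U(\mu^{r};Hb+\delta)$ against the rounded strategy.

For a strategy $\mu$ of $B$, choose $H$ with $Hb-\fl{Hb}\in[1/K,2/K]$.
Apply the lemma with $c=Hb$ and $c'=H$, so that $\alpha'=0$.
It gives $U(\mu^{r};H)\le U(\mu;H)+4/K$, and $\mu^{r}$ leaves $r\alpha\ge\delta$ unspent.
We can therefore round every bid up to the grid, which does not increase $U$.
\end{proof}

\subsection{Arbitrary integer budgets}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Let $c$ and $c'$ be the integer budgets of the player and the opponent, and put $M=8n^2K^2$.

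\paragraph{Smoothing the bids.}
Let $\nu$ be the mixture of the strategies $\mu^{r}$ with $r$ uniform on $(0,1/(nK))$.
It spends exactly $c$, and Lemma~\ref{lem:toward} gives $U(\nu;c')\le U(\mu;c')+2/K$.
Let $X\sim\nu$.
Integer bids of $\mu$ are left unchanged.
Given a noninteger bid $x_j$ and its rounding $R_j$, the new bid is uniform on an interval of length $|R_j-x_j|/(nK)$, and every point $s$ of this interval has $\|s\|\le|R_j-x_j|$.
Hence, away from the integers, $X_j$ has density at most $nK/\|s\|$ at $s$.

The intervals $(\sigma,M\sigma]$ with $\sigma\in\{M^{-1},\ldots,M^{-K}\}$ are disjoint.
Choose $\sigma$ among these values with $\sum_jv_j\Prob(\sigma<\|X_j\|\le M\sigma)\le1/K$.
Call a bid $X_j$ \emph{near} if $\|X_j\|\le\sigma$, and \emph{far} otherwise.
For every vector $y$, the density bound gives
\begin{equation}
 \sum_jv_j\Prob\bigl(X_j\text{ is far and }|X_j-y_j|\le4n\sigma\bigr)
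 \le\frac1K+8n\sigma\cdot\frac{nK}{M\sigma}=\frac2K .
 \label{eq:far}
\end{equation}

\paragraph{Moving to the grid.}
Independently of $X$, draw $t$ uniformly from $\{M^k/N:0\le k<K\}$.
Since $N\ge M^{2K}$, we have $nt\le\sigma$.
Let $z_j$ be an integer nearest to $X_j$.
Replace a near bid by $z_j+t$, $z_j$ or $z_j-nt$, according as it is above, equal to or below $z_j$.
Replace a far bid by
\[
 \max\bigl\{\fl{X_j},\ \fl{N(X_j-n\sigma)}/N\bigr\}.
\]
The resulting vector $\widehat X$ is nonnegative and lies on the grid.
Near bids move by at most $\sigma$, and far bids move down by at most $(n+1)\sigma$.

We check the budget.
If some far bid has fractional part at least $n\sigma$, it falls by at least $n\sigma$, which pays for all increases.
Otherwise every bid is within $n\sigma$ of $z_j$, so $|z|=c$, and every far bid is lowered to $z_j$.
If $X=z$, nothing changes.
If not, some bid lies below its nearest integer $z_i$; it is near and becomes $z_i-nt$, while every other bid becomes at most $z_j+t$.
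In all cases $|\widehat X|\le c$.

\paragraph{Bounding deviations.}
Fix $y$ with $|y|=c'$.
Let $f_j$ be $y_j$ minus a nearest integer, and put $f_*=\max_j|f_j|$.
Note that $\sum_jf_j$ is an integer.
Since $M>n^2$, at most one value of $t$ satisfies $t\le f_*\le n^2t$.
We show that, conditional on any other value, $y$ earns at most $U(\nu;c')+2/K$ against $\widehat X$.
By~\eqref{eq:far}, we may disregard far bids within $4n\sigma$ of $y_j$.

Suppose first that $f_*<t$.
Then $\sum_jf_j=0$, so $y^\lambda=y-(1-\lambda)f$ is feasible for $0<\lambda\le1$.
For every bid that we have not disregarded,
\[
 h(y_j,\widehat X_j)=\lim_{\lambda\to0}h(y_j^\lambda,X_j).
\]
Indeed, an integer bid is unchanged, and $y_j^\lambda$ compares with it as $y_j$ does.
Any other near bid stays on the same side of its nearest integer and ends at distance at least $t>f_*$ from it.
The remaining far bids are too distant from $y_j$ for the comparison to change.
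Bounded convergence gives the claim.

Suppose next that $f_*>n^2t$.
Then some $i$ has $f_i\notin[-nt,3n\sigma]$.
Otherwise $|\sum_jf_j|\le3n^2\sigma<1$, so the sum is zero and $f_*\le n^2t$.
Define $y^+$ by subtracting $2n\sigma$ from $y_i$ and adding $2\sigma$ to every other coordinate.
This is feasible, since $y_i>3n\sigma$.
We claim that $h(y_j,\widehat X_j)\le h(y_j^+,X_j)$ for every bid that we have not disregarded.
For a far bid, the two changes total at most $(3n+1)\sigma\le4n\sigma$, so the comparison is unchanged.
For a near bid with $j\ne i$, the inequality $y_j\ge\widehat X_j$ implies $y_j+2\sigma>X_j$.
For a near bid on battlefield $i$, the inequality $y_i\ge\widehat X_i\ge z_i-nt$ forces $y_i>z_i+3n\sigma$ by the choice of $i$, and then $y_i^+>X_i$.

Adding the errors from smoothing, from the exceptional value of $t$, and from~\eqref{eq:far}, we find that $U$ has increased by at most $2/K+1/K+2/K=5/K$.
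\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For unequal integer budgets, the number of fractional bits that an $\varepsilon$-Nash equilibrium needs in the worst case lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log(n/\varepsilon))$.
Under each of the two standard tie conventions, an exact equilibrium may fail to exist.

Our examples rely on an exact balance among the battlefield values.
We do not know whether $O(\log(1/\varepsilon))$ bits suffice for almost every fixed value vector at a given rational budget ratio.
The strategies of Lemma~\ref{lem:scales} also have short descriptions, since each bid is an integer plus a small multiple of a power of $1/n$.
It would be interesting to know which games admit approximate equilibria with such compressed bids.

\end{document}
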